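# Interior Lipschitz Regularity and Pointwise Error Bounds for the Planar Hybrid Total-Variation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that almost minimizers of the total variation of the Hessian in the plane (Frobenius norm, power-type modulus) are locally Lipschitz. At every interior point, either the gradient is continuous or the graph has, to first order, a single crease. For all $L^2$ data, this covers the LLT model and the hybrid first- and second-order model with a positive Hölder continuous second-order weight.

We deduce pointwise error bounds for periodic piecewise $C^{1,1}$ images with disjoint $C^2$ edges and nonvanishing jumps, observed in white noise of small level $\varepsilon$. Put $\ell=(\varepsilon^2\log(1/\varepsilon))^{1/6}$. With high probability, the suitably tuned hybrid model with a Gaussian edge detector recovers the image and its gradient away from the edges with uniform errors $O(\ell^2)$ and $O(\ell)$. These are the minimax rates, and they exclude staircasing on slopes. The same model spreads edges over a width $O(\ell^{5/2})$. Constant weights that attain these rates near a nondegenerate maximum spread every edge over a width at least of order $\ell^2$. All results concern the continuous model.

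## 1. Introduction

A restoration method should remove noise from an observed image $f$ without destroying its edges or inventing new ones. The ROF model [2],

$$\min_u\ \tfrac12\|u-f\|_{2}^2+\alpha|Du|(\Omega),\tag{1.1}$$

keeps edges but tends to turn slopes into staircases [3]. The LLT model [4],

$$\min_u\ \tfrac12\|u-f\|_{2}^2+\beta|D^2u|(\Omega),\tag{1.2}$$

was designed to keep slopes, at the price of blurred edges. The two were combined in [5–7]. Following [6], Shi, Pang, and Yang [1] balance them with an edge detector:

$$\min_u\ \tfrac12\|u-f\|_{2}^2+\alpha\int_\Omega(1-g)|\nabla u|\,dx+\beta\int_\Omega g\,d|D^2u|,\qquad g=\frac1{1+\varrho|\nabla G_\sigma*f|^q}.\tag{1.3}$$

Here $G_\sigma$ is the Gaussian kernel of width $\sigma$. In [1] one has $q=1$ and $\alpha=\beta$. We place the weights outside the derivatives, as in formula (4.13) of that paper. Its experiments indicate that (1.3) suppresses staircases and treats edges better than a fixed convex combination of (1.1) and (1.2).

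Excluding staircases calls for pointwise control of $\nabla u$, since a fine staircase is close to a ramp in every $L^p$ norm. Finite energy only makes $u$ continuous with a square integrable gradient [8, 9]. To our knowledge, even for (1.2) with smooth data, it was not known whether $\nabla u$ is locally bounded.

For the ROF model, continuity and Lipschitz estimates are available [10, 11]. They rest on comparison arguments for second-order equations, which the fourth-order problem lacks. The regularity results in [12, 13] for higher-order functionals of linear growth require smooth nondegenerate integrands and do not cover the norm itself. The results in [14, 15] concern jumps of $u$. On the statistical side, first-order total variation has mean square bounds [16] and, recently, pointwise bounds and representations [17, 18]. We know of no uniform error bound for the gradient in (1.2) or (1.3).

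We prove the following results in two dimensions.

1. Almost minimizers of $|D^2u|$, in the sense of Definition 2.3, satisfy a scale-invariant interior Lipschitz estimate. They have no conical points and no vertices (Theorem 3.3).
2. On $\mathbb R^2$, the LLT model preserves the maximum norm and every concave modulus of continuity of an $L^2$ datum, up to an absolute factor independent of $\beta$ (Corollary 3.6).
3. For periodic cartoon images in white noise, the suitably tuned model (1.3) attains the minimax uniform rates for both the image and its gradient away from the edges (Theorem 4.2). Its edges are sharper, by a power of the noise level, than those given by any constant weights that attain the same rates near a nondegenerate maximum (Theorem 4.4).

The proof of the first result has two steps. We compare $u$ with an average of its inner variations, which shows that the direction of $D^2u$ is nearly constant on small discs. The cancellation between opposite inner variations is an idea of Valkonen [14] and of Chambolle and Łasica [15], and the quantity we estimate is an analogue of De Giorgi's excess. We then bound the angle under which the level lines of $\partial_iu$ are seen from a point. This step is inspired by Cabré's use of the curvature of level sets to bound stable solutions of semilinear equations [19]. Our level lines need not have a curvature, so we use one approximate direction at each scale instead.

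Section 2 fixes the terminology. Section 3 states the deterministic estimates, and Section 4 applies them to restoration problems. Section 5 lists what remains open. The proofs are in the appendices.

## 2. Notation and Definitions

We write $B_r(x)$ for an open disc in $\mathbb R^2$, $B_r=B_r(0)$, and $x^\perp$ for the rotation of $x$ by $\pi/2$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The positive constants $C$ and $c$ may change from line to line. Standard facts about $BV$ are taken from [21].

**Definition 2.1.** The space $BV^2(U)$ consists of those $u\in W^{1,1}(U)$ for which $D^2u$ is a finite measure. Its compactly supported elements form $BV^2_c(U)$. We write $\|D^2\varphi\|$ for the total mass of $|D^2\varphi|$.

Such functions are continuous in the plane [8, 9]. Integration of $\partial_1\partial_2\varphi$ and Poincaré's inequality give

$$\|\varphi\|_\infty\le\|D^2\varphi\|,\qquad\|\nabla\varphi\|_1\le Cr\|D^2\varphi\|\qquad\text{for }\varphi\in BV_c^2(B_r).\tag{2.1}$$

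On discs $U$ with radius in $[1/2,1]$ we have the usual interpolation inequality

$$\|\nabla w\|_{L^1(U)}\le C\big(\tau|D^2w|(U)+\tau^{-1}\|w\|_{L^1(U)}\big),\qquad0<\tau\le1.\tag{2.2}$$

**Definition 2.2.** Write $\mu=|D^2u|$ and $D^2u=M\mu$, where $M$ is symmetric and $|M|=1$. The *excess* of $u$ on a Borel set $E$ is
$$\mathcal E(E)=\mu(E)-|D^2u(E)|.$$

By the triangle inequality, $\mathcal E$ is nonnegative and increases with $E$. If $A$ is a symmetric unit matrix with $A:D^2u(E)=|D^2u(E)|$, then

$$\int_E|M-A|^2\,d\mu=2\mathcal E(E).\tag{2.3}$$

**Definition 2.3.** Let $K\ge0$ and $0<\gamma\le1$, and let $B$ be a disc of radius $R$. A function $u\in BV^2(B)$ is a *$(K,\gamma)$-almost minimizer* in $B$ if

$$|D^2u|(B')\le|D^2(u+\varphi)|(B')+K(r/R)^\gamma\|D^2\varphi\|$$

for every disc $B'\subset B$ of radius $r$ and every $\varphi\in BV_c^2(B')$.

This property is invariant under dilations and passes to smaller discs with the same $K$ and $\gamma$.

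**Definition 2.4.** For bounded weights $a\ge0$ and $b>0$, with $b$ continuous, put

$$J(u)=\int a|\nabla u|\,dx+\int b\,d|D^2u|.$$

Let $f$ be a linear functional on $BV_c^2(B)$. We call $u\in BV^2(B)$ a *solution in $B$ with datum $f$* if, with $J$ computed on $B$,

$$J(u)\le J(u+\varphi)+\langle u-f,\varphi\rangle\qquad\text{for all }\varphi\in BV_c^2(B).\tag{2.4}$$

A minimizer of $\frac12\|u\|_2^2-\langle f,u\rangle+J(u)$ is a solution in every disc of its domain. To see this, compare it with $u+t\varphi$, use the convexity of $J$, and let $t\downarrow0$.

**Remark 2.5.** On a disc $B$ of radius at most $1$, let $b$ be $\gamma$-Hölder continuous and bounded away from zero. Suppose that

$$J(u)\le J(u+\varphi)+Cr^\gamma\|D^2\varphi\|$$

whenever $\varphi\in BV_c^2(B_r(x))$ and $B_r(x)\subset B$. Then $u$ is a $(K,\gamma)$-almost minimizer in $B$, with $K$ controlled by $C$ and the bounds on the weights.

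Indeed, the first-order term changes by at most $Cr\|D^2\varphi\|$, by (2.1). Moreover $\big||D^2(u+\varphi)|-|D^2u|\big|\le|D^2\varphi|$ as measures. Hence replacing $b$ by the constant $b(x)$ costs at most $Cr^\gamma\|D^2\varphi\|$.

## 3. The Lipschitz Estimate and the Local Error Estimate

### 3.1. The Lipschitz Estimate

The first lemma gives quadratic decay of the excess, up to the defect in minimality.

**Lemma 3.1.** *Let $u\in BV^2(B_r)$ and $\omega\ge0$. Suppose that*
$$|D^2u|(B_r)\le|D^2(u+\varphi)|(B_r)+\omega\|D^2\varphi\|$$
*for all $\varphi\in BV^2_c(B_r)$. Then, with an absolute constant $C$,*

$$\mathcal E(B_s)\le C\big((s/r)^2+\omega\big)\mu(B_r),\qquad0<s\le r.\tag{3.1}$$

A crease gives $B_s$ a mass of order $s$. The exponent $2$ in (3.1) exceeds this exponent $1$, and the proof depends on that margin.

The second lemma involves no minimality. By the coarea formula, the integral in (3.2) adds up the angles, counted without sign, under which the level lines of $v$ are seen from the origin.

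**Lemma 3.2.** *Let $v\in BV(B_1)$ be scalar, with $Dv=p\mu$ for a finite positive measure $\mu$. Put $r_j=2^{-j}$. Suppose that vectors $p_j\in\mathbb R^2$ and numbers $\delta_j$ satisfy*
$$\int_{B_{r_j}}|p-p_j|\,d\mu\le r_j\delta_j,\qquad j\ge0.$$
*Then, for every $n\ge0$ and with an absolute constant $C$,*

$$\frac{|Dv|(B_{r_{n+1}})}{r_{n+1}}+\int_{B_{1/2}\setminus B_{r_n}}\frac{|x\cdot p|}{|x|^2}\,d\mu\le C\Big(|Dv|(B_1)+\sum_{j=0}^n\delta_j\Big).\tag{3.2}$$

Together the two lemmas give our main theorem.

**Theorem 3.3.** *Let $u$ be a $(K,\gamma)$-almost minimizer in $B=B_R(x_0)\subset\mathbb R^2$.*

*(i) With $(\nabla u)_B$ the mean of $\nabla u$ over $B$,*

$$\|\nabla u-(\nabla u)_B\|_{L^\infty(B_{R/2}(x_0))}\le C(K,\gamma)\,\frac{|D^2u|(B)}R.\tag{3.3}$$

*(ii) At every $x\in B$, exactly one of the following holds:*

- *the essential oscillation of $\nabla u$ on $B_r(x)$ tends to zero with $r$;*
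- *there are $\xi\in\mathbb R^2$, a unit vector $\nu$, and a real number $\kappa\ne0$ such that*
$$u(x+y)=u(x)+\xi\cdot y+\kappa|\nu\cdot y|+o(|y|).$$

**Remark 3.4.** Lipschitz continuity cannot be improved to $C^1$. The function $u=|x_1|$ is an almost minimizer with $K=0$, because
$$|D^2(u+\varphi)|(B)\ge\partial_1^2(u+\varphi)(B)=|D^2u|(B).$$
On the other hand, part (ii) excludes cones and points where three or more distinct affine facets meet at positive angles.

### 3.2. The Local Error Estimate

The quadratic fidelity term allows us to remove the unknown mass from the right-hand side of (3.3). The resulting estimate uses no information from outside the disc.

**Theorem 3.5.** *Let $u$ be a solution in $B=B_R(x_0)$ with datum $f$. Let $\beta_0>0$, $K\ge1$ and $0<\gamma\le1$, and let $L$ be affine. Assume that in $B$*

$$\beta_0\le b\le K\beta_0,\qquad|b(x)-b(y)|\le K\beta_0\Big(\frac{|x-y|}R\Big)^\gamma,\qquad0\le a\le\frac{K\beta_0}R.\tag{3.4}$$

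*Assume also that, for all $\varphi\in BV_c^2(B)$ and $0<r\le R$,*

$$|\langle f-L,\varphi\rangle|\le K\beta_0(r/R)^\gamma\big(\|D^2\varphi\|+r^{-2}\|\varphi\|_1\big).\tag{3.5}$$

*Then*

$$|u-L|+R|\nabla u-\nabla L|\le C(K,\gamma)\,\beta_0R^{-2}\qquad\text{a.e. in }B_{R/4}(x_0).\tag{3.6}$$

Condition (3.5) holds in particular when $|f-L|\le K\beta_0R^{-2}$ in $B$. This gives a substitute for the maximum principle.

**Corollary 3.6.** *There is an absolute constant $C$ such that, for all $\beta>0$ and $f\in L^2(\mathbb R^2)$, the minimizer $u$ of (1.2) on $\mathbb R^2$ has the following properties.*

*(i) If $f$ is bounded, then $\|u\|_\infty\le C\|f\|_\infty$.*

*(ii) Let $m$ be continuous, nondecreasing and concave, with $m(0)=0$. If $|f(x)-f(y)|\le m(|x-y|)$ for all $x,y$, then $|u(x)-u(y)|\le Cm(|x-y|)$ for all $x,y$.*

## 4. Applications in Image Restoration

### 4.1. Image Denoising for White Noise

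We work on the torus $\mathbb T^2=(\mathbb R/\mathbb Z)^2$. Let $\Gamma$ be a finite, possibly empty, union of disjoint simple closed $C^2$ curves. We call $u_*$ a *cartoon* if it agrees with a function in $C^{1,1}(\mathbb T^2)$ on each component of $\mathbb T^2\setminus\Gamma$, and its jump vanishes nowhere on $\Gamma$. Put $d(x)=\operatorname{dist}(x,\Gamma)$, with $d=\infty$ if $\Gamma$ is empty.

We observe $f=u_*+\varepsilon W$, where $W$ is Gaussian white noise and $0<\varepsilon<1/e$. Set

$$\Lambda=\log(1/\varepsilon),\qquad\ell=(\varepsilon^2\Lambda)^{1/6}.$$

Since $f\notin L^2$, we drop the constant $\frac12\|f\|_2^2$ from the fidelity term and solve

$$\min_{u\in BV^2(\mathbb T^2)}\ \tfrac12\|u\|_2^2-\langle f,u\rangle+J(u).\tag{4.1}$$

The pairing with $W$ is defined by its Fourier series, summed in dyadic blocks.

**Lemma 4.1.** *On an event of probability at least $1-\varepsilon^2$, for all $\varphi\in BV^2(\mathbb T^2)$ and $0<r\le1$,*

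$$|\langle\varepsilon W,\varphi\rangle|\le C\varepsilon r\sqrt{\log\frac1{\varepsilon r}}\,\big(\|D^2\varphi\|+r^{-2}\|\varphi\|_1\big).\tag{4.2}$$

*On this event, (4.1) has a unique minimizer for all continuous weights $a\ge0$ and $b>0$.*

In the next theorem the detector is computed from the same noisy image that is being restored.

**Theorem 4.2.** *Let $u_*$ be a cartoon, and fix $\varrho>0$ and $1\le q<2$. Let $g$ be as in (1.3), and let $u$ solve (4.1) with $a=\alpha(1-g)$ and $b=\beta g$, where*

$$\sigma=\ell,\qquad\beta=\ell^4,\qquad0\le\alpha\le\ell^3.$$

*For $\varepsilon\le\varepsilon_0$, with probability at least $1-\varepsilon^2$,*

$$|u-u_*|\le C\ell^2,\qquad|\nabla u-\nabla u_*|\le C\ell\qquad\text{a.e. in }\{d\ge\ell\Lambda\},\tag{4.3}$$

*and*

$$|u(x)-u_*(x)|\le C\Big(\ell^{2-q}+\frac{\ell^{4+q}}{d(x)^2}\Big)\qquad\text{for all }x\notin\Gamma.\tag{4.4}$$

*The constants $C$ and $\varepsilon_0$ depend only on $\varrho$, $q$, $\Gamma$, the $C^{1,1}$ norms of the pieces, and the smallest jump.*

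**Remark 4.3.** The theorem includes the choice $q=1$, $\alpha=\beta$ of [1]. It has three consequences.

(a) *Slopes do not staircase.* In the open set where $d>\ell\Lambda$ and $|\nabla u_*|>2C\ell$, we have $|\nabla u-\nabla u_*|\le\frac12|\nabla u_*|$ almost everywhere. Hence $u$ has no flat zone, no steep step and no local extremum there.

(b) *Both rates in (4.3) are minimax.* These are the classical uniform rates [20], and they cannot be improved over a ball of $C^{1,1}(\mathbb T^2)$. To recall why, take $n\asymp\ell^{-2}$ disjoint smooth bumps of width $\ell$ and height $\tau\ell^2$. Their mutual uniform distances are of order $\tau\ell^2$, and those of their gradients are of order $\tau\ell$. The Kullback–Leibler divergences are at most $C\tau^2\ell^6/\varepsilon^2=C\tau^2\Lambda$, while $\log n\ge\Lambda/2$. For small $\tau$, Fano's inequality shows that the bumps cannot be identified reliably.

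(c) *Edges stay sharp.* By (4.4), for small $\varepsilon$ the error is below any fixed tolerance outside a strip of width $O(\ell^{2+q/2})$ around $\Gamma$. For $q=1$ this width is $O(\ell^{5/2})$.

Constant weights cannot do both things at once, even if they are chosen after seeing the data.

**Theorem 4.4.** *Let $u_*$ be a cartoon with a nondegenerate maximum, in the sense that*
$$\nabla u_*(x)\cdot(x-x_0)\le-\kappa|x-x_0|^2$$
*on a disc $D=B_{r_0}(x_0)$ disjoint from $\Gamma$, where $\kappa>0$ and $r_0\le1/4$. For each $C_0$ there is $C_1$ such that the following holds with probability tending to $1$ as $\varepsilon\to0$, simultaneously for all constants $a\ge0$ and $b>0$. If the minimizer $u$ of (4.1) satisfies*

$$|u-u_*|\le C_0\ell^2,\qquad|\nabla u-\nabla u_*|\le C_0\ell\qquad\text{a.e. in }D,\tag{4.5}$$

*then $|\nabla u|\le C_1\ell^{-2}$ a.e. in $\mathbb T^2$.*

In that case, let $y\in\Gamma$ have unit normal $\nu$, and let $0<t\le c\ell^2$ with $c$ small. At one of the two points $y\pm t\nu$, the error is then at least a quarter of the jump. Every edge is therefore spread over a width at least of order $\ell^2$.

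### 4.2. Further Applications

The regularity theorem depends on the fidelity term only through its derivative.

**Theorem 4.5.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $a\ge0$ be bounded, and let $b$ be bounded, positive and locally Hölder continuous. Suppose that $u\in BV^2(\Omega)$ minimizes $\mathcal H+J$, and that for some $h\in L^p_{\rm loc}(\Omega)$ with $p>1$,*

$$\frac{d}{dt}\mathcal H(u+t\varphi)\Big|_{t=0}=\int h\varphi\,dx\qquad\text{for all }\varphi\in BV_c^2(\Omega).$$

*Then $u$ is locally Lipschitz, and the alternative of Theorem 3.3(ii) holds at every point of $\Omega$.*

The detector of an integrable image is positive and Lipschitz. The theorem therefore applies to (1.2) and (1.3) for every $f\in L^2(\Omega)$, with $h=u-f$. It also applies to every minimizer of the other three models in [1].

#### 4.2.1. Image Deblurring

Let $\mathcal H(u)=\frac12\|Tu-f\|_2^2$, where $f\in L^2(\Omega)$ and $T$ is a bounded linear operator on $L^2(\Omega)$. Then $h=T^*(Tu-f)\in L^2(\Omega)$.

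#### 4.2.2. Image Inpainting

Let $\mathcal H(u)=\frac12\|u-f\|^2_{L^2(\Omega\setminus D)}$, where the missing region $D$ is measurable and $f\in L^2(\Omega\setminus D)$. Then $h=\mathbf 1_{\Omega\setminus D}(u-f)$. The conclusion holds inside $D$ and across $\Omega\cap\partial D$.

#### 4.2.3. Multiplicative Noise

Let $\mathcal H(u)=\int_\Omega(u+fe^{-u})\,dx$, where $0\le f\in L^p(\Omega)$ and $p>1$. Since $u$ is continuous, $h=1-fe^{-u}$ belongs to $L^p_{\rm loc}(\Omega)$.

## 5. Concluding Remarks

We have proved an interior Lipschitz estimate for the planar LLT and hybrid models. For periodic cartoons in white noise, it shows that the tuned hybrid model restores slopes at the optimal uniform rate away from the edges. It also identifies a precise advantage of the edge detector over constant weights.

We have not treated regularity up to $\partial\Omega$, nonsmooth matrix norms, or finite-difference discretizations. We do not claim that the edge width in (4.4) is the best possible. The method does not extend directly to dimension three, where a crease has mass of order $s^2$ in a ball of radius $s$ and (3.1) leaves no margin.

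## Appendices

## A. Proof of Lemma 3.1

*Proof.* By scaling, take $r=1$. Since $\mathcal E(B_s)\le\mu(B_1)$, we may assume that $s$ is smaller than an absolute constant. Put $t=2s$. Fix $\eta\in C_c^\infty(B_{3/4})$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$.

For $|k|\le t$, the map $\Phi_k(x)=x+\eta(x)k$ is a diffeomorphism that is $C^1$-close to the identity and equals it outside $B_{3/4}$. Let $\operatorname{avg}_k$ denote the mean over $k\in B_t$, and define
$$w=\operatorname{avg}_k\,u\circ\Phi_k.$$
We claim that

$$|D^2w|(B_1)+\tfrac14\mathcal E(B_s)\le(1+Cs^2)\mu(B_1).\tag{A.1}$$

Let $U=B_\rho$ with $3/4<\rho<1$, so that $\Phi_k(U)=U$. Assume first that $u$ is smooth near $\overline U$. Then $D^2w=\operatorname{avg}_kP_k+Q$, where

$$P_k=D\Phi_k^T(D^2u\circ\Phi_k)D\Phi_k,\qquad Q=D^2\eta\ \operatorname{avg}_k\big(k\cdot\nabla u\circ\Phi_k\big).$$

Because $\operatorname{avg}_kk=0$, we may subtract $k\cdot\nabla u$ inside the last mean. This gives

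$$Q=\eta\,D^2\eta\ \operatorname{avg}_k\int_0^1k\cdot(D^2u\circ\Phi_{\tau k})k\,d\tau,\qquad\int_U|Q|\,dx\le Ct^2\mu(U).\tag{A.2}$$

A change of variables yields

$$\int_U|P_k|\,dx=\int_UF(z,k,M(z))\,d\mu(z),\qquad F(z,k,A)=\frac{|D\Phi_k^TAD\Phi_k|}{\det D\Phi_k}\big(\Phi_k^{-1}(z)\big).$$

The function $F$ is smooth for $z\in\overline B_1$, $|A|=1$ and small $|k|$, and $F(z,0,A)=1$. Hence
$$F(z,k,A)+F(z,-k,A)\le2+C|k|^2.$$
Averaging over $k$, we obtain

$$\operatorname{avg}_k\int_U|P_k|\,dx\le(1+Ct^2)\mu(U).\tag{A.3}$$

The difference $\operatorname{avg}_k|P_k|-|\operatorname{avg}_kP_k|$ is nonnegative everywhere. For $x\in B_s$ we have $P_k(x)=D^2u(x+k)$, so there the difference equals $\mathcal E(B_t(x))/(\pi t^2)$. With (A.2) and (A.3), this gives

$$|D^2w|(U)+\frac1{\pi t^2}\int_{B_s}\mathcal E(B_t(x))\,dx\le(1+Ct^2)\mu(U).\tag{A.4}$$

For general $u$, apply (A.4) to mollifications $u_i$. We have $|D^2u_i|(U)\le\mu(B_1)$ for large $i$. The corresponding functions $w_i$ converge to $w$ in $W^{1,1}(U)$, so the first term is lower semicontinuous. For almost every $x$ we have $\mu(\partial B_t(x))=0$, and then the lower limit of the excess of $u_i$ on $B_t(x)$ is at least $\mathcal E(B_t(x))$. By Fatou's lemma, (A.4) holds for $u$ with $\mu(B_1)$ on the right.

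For $x\in B_s$ we have $B_s\subset B_t(x)$, and so $\mathcal E(B_t(x))\ge\mathcal E(B_s)$. Letting $\rho\uparrow1$ proves (A.1).

Finally, $\varphi=w-u$ belongs to $BV^2_c(B_1)$, and $\|D^2\varphi\|\le C\mu(B_1)$ by (A.1). The hypothesis gives
$$\mu(B_1)\le|D^2w|(B_1)+C\omega\mu(B_1).$$
Combining this with (A.1) proves (3.1). □

## B. Proof of Lemma 3.2

*Proof.* The case $n=0$ is trivial, so let $n\ge1$. Since $Dv$ is a gradient,

$$\int\nabla\psi\cdot p^\perp\,d\mu=0\qquad\text{for all }\psi\in C_c^\infty(B_1).$$

Consequently,

$$\Big|\int\nabla\psi\cdot p_j^\perp\,d\mu\Big|\le r_j\delta_j\|\nabla\psi\|_\infty\qquad\text{for all }\psi\in C_c^\infty(B_{r_j}).\tag{B.1}$$

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. Put $\chi_j(x)=\chi(|x|/r_j)$ and $\eta_j=\chi_j-\chi_{j+1}$. The support of $\eta_j$ lies in $\{r_j/4\le|x|\le3r_j/4\}$.

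For nonzero $x$ and $\xi$, let $\theta=\theta(x,\xi)$ be the oriented angle from $\xi$ to $x$. Then

$$x\cdot\xi=|x||\xi|\cos\theta,\qquad x\cdot\xi^\perp=|x||\xi|\sin\theta,\qquad\xi^\perp\cdot\nabla_x\theta=\frac{x\cdot\xi}{|x|^2}.$$

Define

$$V(x,\xi)=\arcsin(\sin\theta)\,\xi^\perp,\qquad S(x,\xi)=|\xi|\sin^2\theta,$$

and set both equal to zero at $\xi=0$. They are positively homogeneous of degree one in $\xi$ and Lipschitz in the angle. They are therefore Lipschitz in $\xi$ with an absolute constant.

*Step 1: the annuli.* For $p_j\ne0$ and $0<\tau<1$, use the test function
$$\psi=\eta_j\arcsin\big(\tau\sin\theta(x,p_j)\big)$$
in (B.1). The derivative of $\arcsin(\tau\sin\theta)$ in $\theta$ has modulus at most $1$, so $|\nabla\psi|\le C/r_j$. Its product with $\cos\theta$ tends to $|\cos\theta|$ at every $\theta$ as $\tau\uparrow1$. Dominated convergence gives

$$\Big|\int\Big(\nabla\eta_j\cdot V(x,p_j)+\eta_j\frac{|x\cdot p_j|}{|x|^2}\Big)d\mu\Big|\le C\delta_j.$$

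This also holds if $p_j=0$. The integrand is $C/r_j$-Lipschitz in $p_j$, so we may replace $p_j$ by $p(x)$ at a further cost $C\delta_j$.

After this replacement, the sum over $0\le j<n$ telescopes, because $\sum_{j<n}\eta_j=\chi_0-\chi_n$. The outer term satisfies $|\nabla\chi_0\cdot V(x,p)|\le C|p|$. The inner term has a favourable sign:

$$-\nabla\chi_n\cdot V(x,p)=|\nabla\chi_n|\,|p|\sin\theta\,\arcsin(\sin\theta)\ge|\nabla\chi_n|\,S(x,p).$$

Therefore

$$\int(\chi_0-\chi_n)\frac{|x\cdot p|}{|x|^2}\,d\mu+\int|\nabla\chi_n|\,S(x,p)\,d\mu\le C\Big(|Dv|(B_1)+\sum_{j<n}\delta_j\Big).\tag{B.2}$$

*Step 2: the inner disc.* If $p_n\ne0$, take $\psi=\chi_n\,(x\cdot p_n^\perp)/(r_n|p_n|)$ in (B.1). Then $|\nabla\psi|\le C/r_n$ and

$$\nabla\psi\cdot p_n^\perp=\frac{\chi_n|p_n|}{r_n}-\frac{|x|}{r_n}|\nabla\chi_n|\,S(x,p_n).$$

The integral of the right-hand side is thus at most $C\delta_n$, and this is trivially true if $p_n=0$. Replacing $p_n$ by $p(x)$ as before, we obtain

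$$\frac1{r_n}\int\chi_n\,d|Dv|\le\int|\nabla\chi_n|\,S(x,p)\,d\mu+C\delta_n.\tag{B.3}$$

We have $\chi_n=1$ on $B_{r_{n+1}}$. The function $\chi_0-\chi_n$ is nonnegative and equals $1$ on $B_{1/2}\setminus B_{r_n}$. Hence (B.2) and (B.3) imply (3.2). □

## C. Proof of Theorem 3.3

*Proof.* We first study a $(K,\gamma)$-almost minimizer in $B_1$ at the origin. Constants depend only on $K$ and $\gamma$.

*Step 1: bounded density.* Put $r_j=2^{-j}$. Let $A_j$ be the matrix in (2.3) for $E=B_{r_j}$, and set

$$\Theta_j=\frac{\mu(B_{r_j})}{r_j},\qquad\Theta_j^*=\max_{i\le j}\Theta_i,\qquad\delta_j=\frac1{r_j}\int_{B_{r_j}}|M-A_j|\,d\mu.$$

For $0\le k\le j$, apply the Cauchy–Schwarz inequality, (2.3), and Lemma 3.1 on $B_{r_{j-k}}$. This gives

$$\delta_j^2\le2\Theta_j\frac{\mathcal E(B_{r_j})}{r_j}\le C\big(2^{-k}+2^{k-\gamma(j-k)}\big)\Theta_j\Theta_{j-k}.$$

Choose $k=\lfloor\gamma j/3\rfloor$. Then $j-k\ge2j/3$, and we find

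$$\delta_j\le C2^{-\gamma j/6}\Theta_j^*.\tag{C.1}$$

Apply Lemma 3.2 to $v=\partial_iu$ for $i=1,2$, with $p=Me_i$ and $p_j=A_je_i$. We have $\mu\le\sum_i|D\partial_iu|$, and by symmetry $|Mx|\le\sum_i|x\cdot Me_i|$. It follows that

$$\Theta_{n+1}+\int_{B_{1/2}\setminus B_{r_n}}\frac{|Mx|}{|x|^2}\,d\mu\le C\Theta_0+C\sum_{j\le n}2^{-\gamma j/6}\Theta_j^*.\tag{C.2}$$

The right-hand side increases with $n$, so it also bounds $\Theta_{n+1}^*$. The discrete Gronwall inequality gives

$$\Theta_n^*\le C\Theta_0\prod_{j\ge0}\big(1+C2^{-\gamma j/6}\big)\le C\Theta_0.$$

The derivative of a planar $BV$ function has no atoms. Returning to (C.1) and (C.2), we conclude that

$$\sup_j\Theta_j+\int_{B_{1/2}}\frac{|Mx|}{|x|^2}\,d\mu\le C\mu(B_1),\qquad\delta_j\to0.\tag{C.3}$$

*Step 2: convergence of the rescaled gradients.* Put $v_t(y)=\nabla u(ty)$ for $y\in B_1$. For $0<s<t\le1/2$,

$$\|v_t-v_s\|_{L^1(B_1)}\le\int_s^t\tau^{-3}\int_{B_\tau}|Mx|\,d\mu\,d\tau\le\frac12\int_{B_t}\frac{|Mx|}{|x|^2}\,d\mu.$$

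For smooth $u$, the first inequality follows from $\partial_\tau v_\tau(y)=D^2u(\tau y)y$. The general case follows by mollification. By (C.3), $v_t$ converges in $L^1(B_1)$ to some $v_0$ as $t\downarrow0$, and

$$\|v_0-v_{1/2}\|_{L^1(B_1)}\le C\mu(B_1).\tag{C.4}$$

*Step 3: proof of (i).* Let $x\in B_{R/2}(x_0)$ be a Lebesgue point of $\nabla u$. Rescale $B_{R/2}(x)$ to $B_1$. The limit $v_0$ is then constant, and (C.4) gives

$$|\nabla u(x)-(\nabla u)_{B_{R/4}(x)}|\le C\mu(B)/R.$$

By Poincaré's inequality, the mean over $B_{R/4}(x)$ differs from $(\nabla u)_B$ by at most $C\mu(B)/R$. This proves (3.3).

*Step 4: proof of (ii).* Rescale a small disc around the given point to $B_1$. By (C.3), the measures $\lambda_j(E)=\mu(r_jE)/r_j$ are bounded on $B_1$, and
$$|Dv_{r_j}-A_j\lambda_j|(B_1)=\delta_j\to0.$$
Along a subsequence, $A_j\to A$ and $\lambda_j\rightharpoonup\lambda$. Thus $Dv_0=A\lambda$, where $A$ is symmetric and $|A|=1$.

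Since the whole family $v_t$ converges, $v_0$ is homogeneous of degree zero. Therefore $Ay=0$ for $\lambda$-almost every $y$.

If $\lambda=0$, then $\Theta_{j+1}=2\lambda_j(B_{1/2})\to0$ along the subsequence. Part (i), applied on $B_{r_{j+1}}$, gives the first alternative.

Suppose that $\lambda\ne0$. The measure $\lambda=|Dv_0|$ has no atom, so the kernel of $A$ is a line. Thus $A=\pm\nu\otimes\nu$ for a unit vector $\nu$, and $\lambda$ is carried by $\{\nu\cdot y=0\}$. The field $v_0$ is constant on each of the two half-discs, and its jump is a nonzero multiple of $\nu$. Hence
$$v_0=\nabla\big(\xi\cdot y+\kappa|\nu\cdot y|\big)\qquad\text{with }\kappa\ne0.$$
By (i), the functions $(u(ty)-u(0))/t$ are uniformly Lipschitz for small $t$. They vanish at $0$ and their gradients converge to $v_0$, so they converge uniformly. This is the second alternative.

The first alternative implies differentiability at the point, so the two are exclusive. □

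## D. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* On $B_1$, put

$$w(y)=R^2\beta_0^{-1}(u-L)(x_0+Ry),\qquad\tilde b(y)=\beta_0^{-1}b(x_0+Ry).$$

Rescale (2.4). The change in the first-order term is at most $K\|\nabla\varphi\|_1$, which we estimate by (2.2) with $\tau=r$. Together with (3.5), this gives

$$\int\tilde b\,d|D^2w|\le\int\tilde b\,d|D^2(w+\varphi)|+\int w\varphi\,dy+Cr^\gamma\big(\|D^2\varphi\|+r^{-2}\|\varphi\|_1\big)\tag{D.1}$$

for all $\varphi\in BV_c^2(B_1)$ and $0<r\le1$.

Let $E(t)=\int_{B_t}w^2\,dy+|D^2w|(B_t)$, which is finite for $t\le1$. Given $1/2\le s<t\le1$, choose $\eta\in C_c^\infty(B_t)$ with $0\le\eta\le1$, $\eta=1$ on $B_s$, and $|D^i\eta|\le C(t-s)^{-i}$ for $i=1,2$. Take $\varphi=-\eta w$ in (D.1). Since $1\le\tilde b\le K$, the product rule yields

$$E(s)\le C\Big(\frac{\|\nabla w\|_{L^1(B_t)}}{t-s}+\frac{\|w\|_{L^1(B_t)}}{(t-s)^2}\Big)+Cr^\gamma\big(|D^2w|(B_t)+r^{-2}\|w\|_{L^1(B_t)}\big).$$

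Apply (2.2) with $\tau=r(t-s)$, and then fix $r=r(K,\gamma)$ small. Young's inequality gives

$$E(s)\le\tfrac12|D^2w|(B_t)+\frac{C\|w\|_{L^1(B_t)}}{(t-s)^2}\le\tfrac12E(t)+\frac C{(t-s)^4}.$$

Iterate along the radii $t_i=1-\frac12(0.9)^i$. Since $(0.9)^4>1/2$, the resulting series converges, and $E(1/2)\le C$.

Now let $\varphi$ be compactly supported in a disc of radius $r$ contained in $B_{1/2}$. By (2.1),
$$r^{-2}\|\varphi\|_1\le\pi\|D^2\varphi\|,\qquad\Big|\int w\varphi\,dy\Big|\le Cr\|D^2\varphi\|.$$
By (D.1) and Remark 2.5, $w$ is a $(C,\gamma)$-almost minimizer in $B_{1/2}$. Theorem 3.3 shows that $\nabla w$ is within $C$ of a constant vector on $B_{1/4}$. The $L^2$ bound on $w$ controls both that vector and the mean of $w$. Thus $|w|+|\nabla w|\le C$ on $B_{1/4}$, which is (3.6). □

*Proof of Corollary 3.6.* We may assume that $f\ne0$. We use Theorem 3.5 at every centre $x_0$, with $\beta_0=\beta$ and $K=\gamma=1$.

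For (i), take $L=0$ and choose $R$ so that $R^2\|f\|_\infty=\beta$.

For (ii), take $L=f(x_0)$ and choose $R$ so that $R^2m(R)=\beta$. We obtain
$$\|u-f\|_\infty\le Cm(R),\qquad\|\nabla u\|_\infty\le Cm(R)/R.$$
The first bound settles the case $|x-y|\ge R$. The second settles the case $|x-y|\le R$, because concavity gives $t\,m(R)/R\le m(t)$ for $t\le R$. □

## E. Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $W_0$ be the zero Fourier mode of $W$. For $j\ge1$, let $W_j$ be the part of $W$ with frequencies $2^{j-1}\le|k|<2^j$. At each point, $W_j$ has variance at most $C4^j$, and for $j\ge1$ so does $4^j\Delta^{-1}W_j$.

By Bernstein's inequality, the supremum norm of each of these trigonometric polynomials is at most twice its maximum modulus on a grid of $C4^j$ points. A Gaussian union bound shows that, with probability at least $1-\varepsilon^2$,

$$\|W_j\|_\infty\le C2^j\sqrt{j+\Lambda}\quad(j\ge0),\qquad\|\Delta^{-1}W_j\|_\infty\le C2^{-j}\sqrt{j+\Lambda}\quad(j\ge1).$$

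For $2^j\le1/r$, bound $|\int W_j\varphi|$ by $\|W_j\|_\infty\|\varphi\|_1$. For $2^j>1/r$, bound it by $C\|\Delta^{-1}W_j\|_\infty\|D^2\varphi\|$. Summing over $j$ proves (4.2).

With $r$ small, (4.2) shows that the functional in (4.1) is coercive. It also shows that $\langle W,\varphi_i\rangle\to0$ whenever $\|\varphi_i\|_1\to0$ and $\|D^2\varphi_i\|$ stays bounded. The direct method gives a minimizer, and strict convexity gives uniqueness. □

*Proof of Theorem 4.2.* We work on the event of Lemma 4.1. The rest of the argument is deterministic, so the dependence of $g$ on the noise causes no difficulty.

*Step 1: a criterion for (3.5).* The function $r\log(1/(\varepsilon r))$ increases on $(0,1]$, and $\varepsilon\sqrt\Lambda=\ell^3$. Hence, for $r\le R\le1/4$,

$$\varepsilon r\sqrt{\log(1/(\varepsilon r))}\le\sqrt2\,(r/R)^{1/2}\,\ell^3\max\{R,\varepsilon\}.$$

So (3.5) holds on $B_R(x)$, with $\gamma=1/2$ and $K$ independent of $\varepsilon$, whenever

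$$\ell^3\max\{R,\varepsilon\}\le C\beta_0,\qquad\|u_*-L\|_{L^\infty(B_R(x))}\le C\beta_0R^{-2}.\tag{E.1}$$

*Step 2: the detector.* Lift all objects periodically to $\mathbb R^2$. Write
$$Du_*=\nabla u_*\,dx+\zeta\,ds,$$
where $ds$ is arc length on $\Gamma$. The vector field $\zeta$ is continuous and nowhere zero. Then
$$\nabla G_\ell*f=G_\ell*(\zeta\,ds)+T,\qquad|T|+\ell|\nabla T|\le C.$$
Here we used the boundedness of $\nabla u_*$ and the estimate $|D^iG_\ell*\varepsilon W|\le C\ell^{2-i}$ for $i=1,2$. The latter is (4.2) with $r=\ell$.

Put $I=G_\ell*ds$. Split the integrals over $\Gamma$ at distance $3\ell\sqrt\Lambda$ from $x$. For small $\varepsilon$, the far part contributes at most $\varepsilon$ to $I$, to $G_\ell*(\zeta\,ds)$, and to the gradient of the latter. On the near part, $\zeta$ oscillates by at most $\frac12\min|\zeta|$, and $|\nabla G_\ell|\le3\sqrt\Lambda\,\ell^{-1}G_\ell$. It follows that

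$$c(1+I)\le1+|\nabla G_\ell*f|\le C(1+I),\qquad|D^2G_\ell*f|\le C\ell^{-1}(1+\sqrt\Lambda\,I).$$

The length of $\Gamma$ in a small disc is at most a constant times the radius, so $I\le C/\ell$. If $d(x)\le\ell$, then $\Gamma\cap B_{2\ell}(x)$ has length at least $\ell$, so $I(x)\ge c/\ell$. If $d(x)\ge\ell\Lambda/2$, then $I(x)\le\varepsilon$.

Since $q\ge1$, we also have
$$|\nabla\log g|\le C\,\frac{|D^2G_\ell*f|}{1+|\nabla G_\ell*f|}\quad\text{a.e.}$$
Collecting these facts, we obtain

$$\begin{aligned}
&c\ell^q\le g\le1,\quad|\nabla\log g|\le C\sqrt\Lambda/\ell&&\text{on }\mathbb T^2,\\
&g\le C\ell^q&&\text{where }d\le\ell,\\
&g\ge c,\quad|\nabla\log g|\le C/\ell&&\text{where }d\ge\ell\Lambda/2.
\end{aligned}\tag{E.2}$$

*Step 3: proof of (4.3).* Let $d(x)\ge\ell\Lambda$, and let $L$ be the first-order Taylor polynomial of $u_*$ at $x$. Take $R=\ell$ and $\beta_0=c\ell^4$. Condition (3.4) follows from (E.2) and $a\le\ell^3$. Condition (E.1) holds because $|u_*-L|\le CR^2$ on $B_R(x)$. Theorem 3.5 gives
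$$|u-L|+\ell|\nabla u-\nabla L|\le C\ell^2\quad\text{a.e. in }B_{\ell/4}(x).$$
The same bound holds for $u_*$ in place of $u$, and (4.3) follows.

*Step 4: proof of (4.4).* For any $x\notin\Gamma$, take $L$ as before and set

$$R=\min\{d(x),\ \ell\Lambda^{-1/2},\ \ell g(x)\},\qquad\beta_0=c\ell^4g(x).$$

The first line of (E.2) gives the conditions on $b$ in (3.4), and $a\le\ell^3\le C\beta_0/R$. Since $q<2$, we have $\ell g(x)\ge c\ell^{1+q}\ge\varepsilon$ for small $\varepsilon$. This gives the first inequality in (E.1). The second follows from $R\le d(x)$ and $R^4\le\ell^4g(x)$.

By Theorem 3.5 and the continuity of $u$,

$$|u(x)-u_*(x)|\le\frac{C\ell^4g(x)}{R^2}\le C\Big(\frac{\ell^4g(x)}{d(x)^2}+\ell^2\Lambda+\frac{\ell^2}{g(x)}\Big).$$

The last two terms are at most $C\ell^{2-q}$. The first is at most $C\ell^{4+q}/d(x)^2$ if $d(x)\le\ell$, and at most $\ell^2$ otherwise. This proves (4.4). □

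## F. Proof of Theorem 4.4

*Proof.* Assume (4.2) and (4.5), and let $\varepsilon$ be small. Constants may depend on $u_*$, $D$ and $C_0$, but not on $a$, $b$ or $\varepsilon$. Put $z=\nabla u/|\nabla u|$ where $\nabla u\ne0$.

Let $\varphi\in C_c^\infty(D)$ be such that $\nabla u\ne0$ almost everywhere on $\{\nabla\varphi\ne0\}$. Using $\pm t\varphi$ in (2.4) and letting $t\downarrow0$, we get

$$\Big|\langle f-u,\varphi\rangle-a\int z\cdot\nabla\varphi\,dx\Big|\le b\|D^2\varphi\|.\tag{F.1}$$

*Step 1: upper bounds for $a$.* Take $\varphi=\chi(|x-x_0|/r)$, with $\chi$ as in Appendix B and $C_2\ell\le r\le r_0$. The hypothesis on $u_*$ implies $\nabla u_*(x_0)=0$. If $C_2$ is large, then (4.5) shows that on the support of $\nabla\varphi$ the radial derivative of $u$ is at most $-\kappa r/4$, while $|\nabla u|\le Cr$. Thus $z\cdot\nabla\varphi\ge c|\nabla\varphi|$.

By (F.1), (4.2) and (4.5),
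$$ar\le C(b+\ell^2r^2+\ell^3r).$$
The choices $r=C_2\ell$ and $r=r_0$ give

$$a\ell\le C(b+\ell^4),\qquad a\le C(b+\ell^2).\tag{F.2}$$

*Step 2: a lower bound for $b$.* Choose $n\ge c\ell^{-2}$ disjoint discs $B_\ell(x_i)$ in $D\setminus B_{r_0/2}(x_0)$. For a fixed $\tau\in(0,1]$, put $\varphi_i=\chi(|x-x_i|/(\tau\ell))$. The constants in this step do not depend on $\tau$.

The variables $\langle W,\varphi_i\rangle$ are independent centred Gaussians with standard deviation $c\tau\ell$, and $\log n\ge\Lambda/2$. With probability tending to $1$, some $i$ therefore satisfies
$$\langle\varepsilon W,\varphi_i\rangle\ge c\tau\ell^4.$$
This event does not involve $a$ or $b$.

By (4.5), $|\int(u_*-u)\varphi_i\,dx|\le C\tau^2\ell^4$. Since $|\nabla u_*(x_i)|\ge\kappa r_0/2$, the field $z$ is within $C\ell$ of a constant vector on $B_\ell(x_i)$. As $\int\nabla\varphi_i\,dx=0$, it follows from (F.2) that

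$$a\Big|\int z\cdot\nabla\varphi_i\,dx\Big|\le Ca\ell^2\le C\ell(b+\ell^4).$$

Now (F.1) yields
$$c\tau\ell^4\le C\tau^2\ell^4+C\ell^5+Cb.$$
Fixing $\tau$ small, we conclude that $b\ge c'\ell^4$ for some $c'>0$.

*Step 3: an upper bound for $b$.* On the torus, (2.4) holds for every $\varphi\in BV^2(\mathbb T^2)$. Take $\varphi=\bar u-u$, where $\bar u$ is the mean of $u$. By (4.2) with $r=1$ and the periodic Poincaré inequality,

$$b\|D^2u\|\le\langle f,u-\bar u\rangle\le C\|D^2u\|.$$

By (4.5), $u$ is not constant. Hence $\|D^2u\|>0$ and $b\le C$.

*Step 4: conclusion.* We now have $c'\ell^4\le b\le C$, so (F.2) gives $a\le C\sqrt b$. At an arbitrary centre, take $L=0$, $\beta_0=b$ and $R=c\sqrt b\le1/4$. Conditions (3.4) and (E.1) hold. Theorem 3.5 then gives
$$|\nabla u|\le CbR^{-3}\le Cb^{-1/2}\le C_1\ell^{-2}$$
almost everywhere. □

## G. Proof of Theorem 4.5

*Proof.* Minimality and the convexity of $J$ give
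$$J(u)\le J(u+\varphi)+\int h\varphi\,dx\qquad\text{for all }\varphi\in BV_c^2(\Omega).$$
Fix a disc $B\Subset\Omega$ of radius at most $1$. If $\varphi$ is compactly supported in a subdisc of radius $r$, then Hölder's inequality and (2.1) give

$$\Big|\int h\varphi\,dx\Big|\le\|h\|_{L^p(B)}(\pi r^2)^{1-1/p}\|D^2\varphi\|.$$

Choose $\gamma\in(0,1]$ no larger than $2-2/p$ and no larger than a Hölder exponent of $b$ on $B$. By Remark 2.5, $u$ is a $(K,\gamma)$-almost minimizer in $B$ for some $K$. Theorem 3.3 completes the proof. □
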